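# Limits of Fast Learning in Contextual Unimodal Bandits on Graphs

Claude

*Autonomous unpublished manuscript*

***Abstract*—A radio that adapts its transmission parameters (arms) to side-information (contexts) often faces rewards that are unimodal in both. Qureshi and Tekin showed how to exploit this structure when arms and contexts lie on lines. We ask how much it can save in the worst case when they lie on known connected graphs. Consider $X$ contexts, $A$ arms, a known horizon $T$, and rewards that are unimodal in the contexts. For every context graph, we determine the minimax regret up to a factor $O(\log^3(XAT))$. On a line it is $\min\{T,\sqrt{XAT},A^{1/3}T^{2/3}+A\sqrt T\}$. On a two-dimensional grid it is $\min\{T,\sqrt{XAT}\}$, as if there were no structure. Our lower bounds show that adding unimodality in the arms leaves these rates unchanged. This holds for every arm graph if ties are allowed. Under strict unimodality, it holds if the arm graph has a spanning tree with $\Omega(A)$ leaves, as every two-dimensional grid does, or if $T\ge A^4$. The matching algorithm assumes nothing across arms and allows arbitrary context arrivals. It also attains, up to logarithmic factors, the minimax regret of restless bandits whose means rise and then fall.**

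***Index Terms*—Contextual MAB, unimodal MAB, minimax regret, lower bounds, spanning trees, resource allocation.**

## I. Introduction

Wireless links that lack channel state information must learn their transmission parameters from packet acknowledgments. This task is commonly modeled as a multi-armed bandit (MAB). When the best arm depends on a context, such as the available power or the position of the user, learning each context separately costs a worst-case regret of order $\sqrt{XAT}$. Structure in the rewards is needed to do better.

Qureshi and Tekin [1] proposed joint unimodality as such a structure. Their algorithm, Contextual Unimodal Learning (CUL), has regret logarithmic in time, and they report sublinear scaling in both $X$ and $A$ for many arrival patterns. Their bound depends on the reward gaps and on coefficients determined by the arrivals, and it comes without a lower bound. It also treats only the case in which arms and contexts are arranged on lines. Unimodality is naturally defined on graphs, and other graphs appear as soon as an arm or a context has two components [2], [3].

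We show that the worst-case regret has two sources. The first is the number of *steps* that a unimodal function can take on the context graph, since each step can hide a new best arm. The second is that every arm has its own *peak*. Finding a peak can require a search through a constant fraction of the arms, and there are $A$ peaks. This gives a term $A\sqrt T$, which survives strict joint unimodality even on arm graphs of maximum degree three.

To match these lower bounds, a learner cannot afford a full search whenever the best arm changes. We use the following observation. If many arms are nearly optimal at each of two contexts, then the optimal rewards at these contexts can differ substantially only if many arms have changed. Long searches are therefore rare, apart from those caused by peaks. Our algorithm, Ranked Inverse-Gap Sampling (RIGS), uses this by exploring each arm in inverse proportion to both its estimated gap and its rank.

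The paper makes three contributions.

- We prove lower bounds for jointly unimodal rewards on every pair of connected graphs. They hold for every balanced arrival order of the contexts used in the construction, even if the order is announced in advance.
- We show that RIGS matches them up to logarithmic factors using unimodality in the contexts alone. With ties allowed, the match holds for all pairs of graphs. Under strict unimodality, it holds when the arm graph has a spanning tree with $\Omega(A)$ leaves or when $T\ge A^4$.
- For restless bandits whose means rise and then fall, we obtain the minimax rate $\min\{T,A^{1/3}T^{2/3}+A\sqrt T\}$ up to logarithmic factors.

Section II reviews earlier work, Section III sets up the model, and Section IV gives examples. RIGS is described in Section V. The bounds are stated and proved in Section VI, and Section VII concludes. The lemmas are proved in the Appendix.

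## II. Related Work

Throughout, $\tilde O$ and $\tilde\Theta$ hide powers of $\log(XAT)$.

### A. Unimodal and Shape-Constrained Bandits

Without contexts, unimodal bandits on graphs are studied in [3], [4]. There, the coefficient of $\log T$ in the optimal regret involves only the neighbors of the best arm. For best-arm identification, a cost linear in $A$ is nevertheless unavoidable in the worst case [5]. Our bounds are also worst-case bounds, so they do not contradict the instance-dependent theorem of [1].

Chatterjee and Sen [6] obtain the optimal dependence on the horizon when rewards are monotone in a random scalar context. Fakcharoenphol and Prompak [7] place the contexts on a graph and bound the regret through a cut size, after flattening the graph into a line as in [8]. We also flatten the graph, but our order must control peaks as well as cuts.

For a long line of contexts, the best bound we can extract from earlier work is $\tilde O((AT)^{2/3})$. Some policy with $O(Am)$ constant pieces is $1/m$-optimal, so EXP4 [9] over all such policies has regret $\tilde O(T/m+A\sqrt{mT})$. RIGS improves on this by a factor of up to $A^{1/3}$; see Table I.

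**TABLE I. Regret for a Line of Contexts**

| Result | Assumption | Regret |
|---|---|---|
| CUL [1] | Strictly jointly unimodal, line of arms | $O(\log T)$, instance-dependent constant |
| One MAB per context [9] | None | $\tilde O(\sqrt{XAT})$ |
| EXP4 [9] | Unimodal in contexts | $\tilde O((AT)^{2/3})$ |
| RIGS (this work) | Unimodal in contexts | $\tilde O(A^{1/3}T^{2/3}+A\sqrt T)$ |
| Lower bound (this work) | Strictly jointly unimodal, grid of arms, $X\ge A+T^{1/3}$, $T\ge A^2$ | $\Omega(A^{1/3}T^{2/3}+A\sqrt T)$ |

### B. Non-Stationary Bandits

If the context is the time index, the model becomes a restless bandit. Let $V_\infty$ be the sum over rounds of the largest change in a mean. For $V_\infty\ge1$, regret $\tilde O((AV_\infty)^{1/3}T^{2/3})$ is achievable [10], even without knowing $V_\infty$ [11]. Means that rise and then fall allow $V_\infty$ of order $A$, which again gives $\tilde O((AT)^{2/3})$. Decreasing means are treated in [12], increasing concave means in [13], and gaps with few changes of monotonicity, under a restriction on the best mean, in [14].

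### C. Techniques

Inverse-gap sampling is due to Abe and Long [15] and was developed by Foster and Rakhlin [16]. Sampling in inverse proportion to rank was used for best-arm identification in [17]. Our estimator applies defensive forecasting [18] to interval specialists [19]. Lemma 1 is the hidden-arm argument of [9], and a staircase of hidden arms on a line appears in [12]. The edge exchange in Lemma 4 is of a kind standard in work on spanning trees with many leaves [20], [21]. The new ingredients are the strictly unimodal peak construction, the characterization for general context graphs, and the counting argument of Lemma 3 together with the sampling rule that exploits it.

## III. Problem Formulation

### A. The MAB Model

The contexts and arms are the vertices of known connected graphs $G_{\mathcal X}$ and $G_{\mathcal A}$, with vertex sets $\mathcal X$ and $\mathcal A$ of sizes $X,A\ge2$. In round $t\le T$, the learner sees $x_t\in\mathcal X$, selects $a_t\in\mathcal A$, and receives $r_t\in[0,1]$ with conditional mean $\mu(x_t,a_t)$. The context $x_t$ may depend arbitrarily on earlier rounds. We call $\mu(x,\cdot)$ a *row* and $\mu(\cdot,a)$ a *column*, and write $M(x):=\max_a\mu(x,a)$ and $u_+:=\max\{u,0\}$.

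### B. Unimodality on Graphs

*Definition 1:* A function on a graph is *weakly unimodal* if the graph has a rooted spanning tree in which the value at each parent is at least the value at its child. It is *strictly unimodal* if these inequalities can all be made strict.

The strict notion says that a strictly increasing path leads from every other vertex to the maximizer, as in [1], [3]. We consider three classes of reward functions:

- $\mathcal M_{\rm s}$: all rows and all columns are strictly unimodal.
- $\mathcal M_{\rm w}$: all rows and all columns are weakly unimodal.
- $\mathcal M_{\rm c}$: all columns are weakly unimodal, and the rows are arbitrary.

### C. Minimax Regret

The regret is
$$R(T):=\sum_{t=1}^T\big(M(x_t)-\mu(x_t,a_t)\big).$$
For each class, take the supremum of $\mathbb E[R(T)]$ over its members, the reward distributions and the context arrivals, and then the infimum over learners. This defines $R_{\rm s}\le R_{\rm w}\le R_{\rm c}$.

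## IV. Resource Allocation Problems With Graph Structure

The following settings illustrate the model. Our lower bounds concern what unimodality alone can guarantee in them. A more detailed channel model may allow faster learning.

### A. Beam Selection From Position Information

A base station with a planar array serves users on a road. The context is a position, and an arm is an azimuth–elevation pair. Thus $G_{\mathcal X}$ is a line and $G_{\mathcal A}$ is a grid. Unimodal models of beam alignment are used in [22]. Different beams peak at different positions.

### B. Rate Selection With Two Kinds of Side-Information

In [1], the context for rate selection is either the harvested power or the assigned channel. If both vary, then $G_{\mathcal X}$ is a grid and $G_{\mathcal A}$ is a line.

### C. Beam Selection for a Passing User

A user crosses the cell once without reporting its position. If the expected reward of each beam rises and then falls, this is the class $\mathcal M_{\rm c}$ on a line, with $X=T$ and $x_t=t$.

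## V. The Learning Algorithm

RIGS takes an integer $m\ge1$ and a numbering $1,\dots,X$ of the contexts. Let $\epsilon:=1/m$, $\mathcal V:=\{0,\epsilon,\dots,1\}$ and $H:=\sum_{k=1}^A1/k$. Let $\mathcal D$ be the family of dyadic intervals $\{(i-1)2^j+1,\dots,i2^j\}$ contained in $\{1,\dots,X\}$.

For every arm $a$, interval $I\in\mathcal D$ and level $v\in\mathcal V$, RIGS keeps two positive weights. The weight $W^+_{a,I,v}$ is the capital of a bettor who believes that $\mu(\cdot,a)\ge v$ on $I$. The weight $W^-_{a,I,v}$ belongs to one who believes that $\mu(\cdot,a)\le v$ on $I$. The estimate $\hat\mu_t(a)$ is the value $z$ at which their stakes cancel:
$$\sum_{I\in\mathcal D:\,x_t\in I}\ \sum_{v\in\mathcal V}\Big[W^+_{a,I,v}(v-z)_+-W^-_{a,I,v}(z-v)_+\Big]=0.\tag{1}$$
The left side is continuous and strictly decreasing in $z$, positive at $0$ and negative at $1$. Hence it has a unique root in $(0,1)$.

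Sort the arms by decreasing estimate, breaking ties by index. Let $k_t(a)\in\{1,\dots,A\}$ be the rank of $a$, and let $\hat M_t:=\max_a\hat\mu_t(a)$. Arm $a$ is given probability
$$q_t(a):=\frac{\epsilon}{H\,k_t(a)\,\big(\hat M_t-\hat\mu_t(a)+\epsilon\big)}.\tag{2}$$
These numbers sum to at most one, and the remaining probability goes to the arm of rank one.

After observing $r_t$, set $z=\hat\mu_t(a_t)$. For all $I\in\mathcal D$ containing $x_t$ and all $v\in\mathcal V$, update
$$\begin{aligned}W^+_{a_t,I,v}&\leftarrow W^+_{a_t,I,v}\big[1+\tfrac12(v-z)_+(r_t-z)\big],\\ W^-_{a_t,I,v}&\leftarrow W^-_{a_t,I,v}\big[1-\tfrac12(z-v)_+(r_t-z)\big].\end{aligned}\tag{3}$$

> **Algorithm 1** RIGS
>
> **Input:** $m$ and a numbering of the contexts.
>
> **Initialize:** all weights equal to $1$.
>
> **For** $t=1,\dots,T$:
> 1. Observe $x_t$ and solve (1) for every arm.
> 2. Rank the arms and draw $a_t$ according to (2).
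> 3. Observe $r_t$ and apply (3).

A round takes $O(Am\log X+A\log A)$ arithmetic operations. The arm graph is never used.

## VI. Regret Analysis

### A. Preliminaries

Let $\ell(G)$ be the largest number of leaves in a spanning tree of $G$. A line or a cycle has $\ell=2$. A $p\times q$ grid with $p,q\ge2$ has $\ell\ge\lfloor p/2\rfloor(q-1)\ge pq/6$: take its first column and its odd rows, and attach the other vertices as leaves. A connected graph with $n$ vertices and minimum degree at least three has $\ell\ge n/4+2$ [20].

*Definition 2:* For an integer $m\ge1$, the *step number* $\nu(m)$ is the largest size of a set $Y\subseteq\mathcal X$ such that, in some rooted spanning tree of $G_{\mathcal X}$, every path to the root contains at most $m$ vertices of $Y$.

The function $\nu$ is nondecreasing. Any $m$ vertices form an admissible set, and every vertex lies on a path from a leaf to the root. Therefore
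$$\min\{X,m\}\le\nu(m)\le\min\{X,\,m\,\ell(G_{\mathcal X})\}.\tag{4}$$
For $X\ge3$, rooting a tree at a non-leaf shows that $\nu(1)\ge\ell(G_{\mathcal X})$. The costs of steps and of peaks are, respectively,
$$\Phi:=\max_{m\ge1}\ \min\Big\{\frac Tm,\sqrt{A\nu(m)T}\Big\},\qquad \Psi:=\min\Big\{T,\sqrt{A\min\{X,A\}\,T}\Big\}.$$

Two further notions refer to the numbering used by RIGS. A *run* of arm $a$ is a maximal interval of contexts on which $\lfloor m\mu(\cdot,a)\rfloor$ is constant. A *segment* is an interval on which no column has an interior peak, meaning that
$$\mu(y,a)\le\max\{\mu(x,a),\mu(z,a)\}\tag{5}$$
for all arms $a$ and all $x<y<z$ in the interval.

### B. Main Results

*Theorem 1:* Let $\lambda:=\ell(G_{\mathcal A})/A$. There is a universal constant $C$ such that, for all connected graphs and all $T\ge1$,
$$R_{\rm s}\ge\max\Big\{\frac{\Phi}{48},\frac{\lambda\Psi}{120}\Big\},\tag{6}$$
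$$\max\Big\{\frac{\Phi}{48},\frac{\Psi}{120}\Big\}\le R_{\rm w}\le R_{\rm c}\le C(\Phi+\Psi)\log^3(XAT).\tag{7}$$

Thus $R_{\rm w}$ and $R_{\rm c}$ are always $\tilde\Theta(\Phi+\Psi)$. The same holds for $R_{\rm s}$ in each of the following cases.

- The arm graph has $\lambda=\Omega(1)$.
- The horizon satisfies $T\ge A^4$. Taking $m=A$ and using (4) gives $\Phi\ge\Psi$.
- The context graph has $\ell(G_{\mathcal X})=\Omega(\min\{X,A\})$. Taking $m=1$ gives $\Phi=\Omega(\Psi)$.

Table II evaluates the rate for several graphs. For a line of $X\ge A$ contexts and a grid of arms, as in Section IV-A, the minimax regret stays linear until $T$ is of order $A^2$. For a grid of contexts, as in Section IV-B, strict joint unimodality does not improve on the rate $\min\{T,\sqrt{XAT}\}$.

**TABLE II. The Rate $\Phi+\Psi$, up to Constant Factors**

| Context graph | $\nu(m)$ | $\Phi+\Psi$ |
|---|---|---|
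| Line or cycle | $\min\{X,m\}$ | $\min\{T,\sqrt{XAT},A^{1/3}T^{2/3}+A\sqrt T\}$ |
| $d$ equal paths joined at one end | $\min\{X,dm\}$ | $\min\{T,\sqrt{XAT},(dA)^{1/3}T^{2/3}+A\sqrt T\}$ |
| Grid with both sides at least $2$, or minimum degree at least $3$ | $X$ | $\min\{T,\sqrt{XAT}\}$ |

The upper bound follows from a guarantee that holds for every reward function.

*Theorem 2:* Suppose that the numbered contexts can be partitioned into $s$ segments, and that the arms have $N$ runs in total. There is a universal constant $C'$ such that, under arbitrary context arrivals, RIGS satisfies
$$\mathbb E[R(T)]\le\frac{5T}{m}+C'm\,(N+sA)\log^6(XAm).$$

The factor $A$ multiplies only the number of segments. A change in a single arm is charged once, even if it changes the best arm.

*Corollary 1:* Consider a restless bandit, that is, $X=T$ and $x_t=t$. Suppose that time can be partitioned into at most $s$ segments and that $\sum_a\sum_{t<T}|\mu(t+1,a)-\mu(t,a)|\le V$, where $s$ and $V>0$ are known. Then RIGS, suitably tuned, has regret $\tilde O(\sqrt{sAT}+V^{1/3}T^{2/3})$. For the class in which every mean is first nondecreasing and then nonincreasing, the minimax regret is
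$$\tilde\Theta\big(\min\{T,\ A^{1/3}T^{2/3}+A\sqrt T\}\big).$$

### C. Proof of the Lower Bounds in Theorem 1

Both constructions use the following lemma.

*Lemma 1:* Let $Y\subseteq\mathcal X$ be nonempty, let $k\ge2$, and let $0<\delta\le\frac1{12}\min\{1,\sqrt{k|Y|/T}\}$. Let the rewards be Bernoulli, and let $\mu$ be random with
$$\mu(y,a)=\beta_y+\delta\,\mathbf 1\{a=c_y\},\qquad y\in Y.$$
Assume that each $\beta_y\in[\frac14,\frac12]$ is deterministic and that, given all other rows, $c_y$ is uniform on a set of at least $k$ arms. Fix any sequence of $T$ contexts from $Y$ in which none appears more than $\lceil T/|Y|\rceil$ times. Then every learner has $\mathbb E[R(T)]\ge\delta T/4$, where the expectation includes $\mu$.

For a fixed learner and context sequence, the expected regret under Bernoulli rewards is continuous in $\mu$. Each construction below has finitely many realizations. It therefore suffices to show that every realization is a limit of members of the required class.

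*1) Steps.* Fix $m$, and take a set $Y$ and a rooted tree attaining $\nu(m)$. Let $d(x)\le m$ count the vertices of $Y$ on the path from $x$ to the root, endpoints included. Put
$$\beta_x:=\frac12-\frac{d(x)}{4m},\qquad \delta:=\frac1{12}\min\Big\{\frac1m,\sqrt{\frac{A\nu(m)}T}\Big\}.$$
Draw $c_y$, $y\in Y$, independently and uniformly from $\mathcal A$. For $x\notin Y$, let $c_x$ be a fixed arm. Define
$$\mu(x,a):=\beta_x+\delta\,\mathbf 1\{x\in Y,\ a=c_x\}.$$

No column decreases when we move from a context $x$ to its parent. If $x\notin Y$, then $\beta$ is unchanged and row $x$ has no bonus. If $x\in Y$, then $\beta$ increases by $1/(4m)>\delta$.

Now perturb $\mu$ to
$$\mu_\zeta(x,a):=\mu(x,a)-\zeta\,\mathrm{depth}(x)-\zeta^2\,\mathrm{dist}_{G_{\mathcal A}}(a,c_x).$$
Row $x$ strictly increases along shortest paths to $c_x$. In every column, moving to the parent gains at least $\zeta-A\zeta^2$. Hence $\mu_\zeta\in\mathcal M_{\rm s}$ for all small $\zeta>0$. Applying Lemma 1 with $k=A$ and maximizing over $m$ gives $R_{\rm s}\ge\Phi/48$.

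*2) Peaks.* Let $L\subseteq\mathcal A$ have $|L|\ge2$, and let $Y$ be any set of $\min\{X,\lfloor|L|/2\rfloor\}$ contexts. Draw a uniformly random injection $y\mapsto c_y$ from $Y$ to $L$, and define
$$\mu(x,a):=\tfrac12+\delta\,\mathbf 1\{x\in Y,\ a=c_x\}.$$
Given the other rows, $c_y$ is uniform on $k:=|L|-|Y|+1\ge\max\{2,|L|/2\}$ arms. Since $|Y|\ge\min\{X,|L|/3\}$,
$$k|Y|\ge\frac16\Big(\frac{|L|}A\Big)^2A\min\{X,A\}.$$
With the largest $\delta$ allowed in Lemma 1, the expected regret is at least
$$\frac1{48}\min\big\{T,\sqrt{k|Y|T}\big\}\ge\frac{|L|}{A}\cdot\frac{\Psi}{120}.\tag{8}$$
Every row and column of $\mu$ is constant except for at most one larger entry, so $\mu\in\mathcal M_{\rm w}$. Taking $L=\mathcal A$ completes the lower bound in (7).

*3) Strict peaks.* If $A=2$, then $\Psi\le\sqrt2\,\Phi$, and (6) follows from the first construction. Let $A\ge3$. Take a spanning tree $\sigma$ of $G_{\mathcal A}$ with $\lambda A$ leaves, and apply the second construction to its leaf set $L$. The set $D:=\mathcal A\setminus L$ is nonempty.

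For $x\notin Y$, let $c_x$ be a fixed arm in $D$. Fix a context $x^\circ$. Set $\xi(a):=y$ if $a=c_y$ for some $y\in Y$, and $\xi(a):=x^\circ$ otherwise. In particular, $\xi$ is constant on $D$. Define
$$\mu_\zeta(x,a):=\mu(x,a)-\zeta\,\mathbf 1\{a\in L\}-\zeta^2\,\mathrm{dist}_{G_{\mathcal X}}(x,\xi(a))-\zeta^3\,\mathrm{dist}_\sigma(a,c_x).$$

In column $a$, the bonus $\delta$ can occur only at $\xi(a)$. A step along a shortest path to $\xi(a)$ therefore gains at least $\zeta^2-A\zeta^3$.

For row $x$, root $\sigma$ at $c_x$, and consider the step from an arm $a\ne c_x$ to its parent $a'$. A leaf can be a parent only if it is the root, so there are three cases.

- If $a'\in L$, then $a'=c_x$ and $x\in Y$. The step gains at least $\delta-\zeta-X\zeta^2$.
- If $a'\in D$ and $a\in L$, it gains at least $\zeta-X\zeta^2$.
- If $a,a'\in D$, it gains exactly $\zeta^3$.

Hence $\mu_\zeta\in\mathcal M_{\rm s}$ for all small $\zeta>0$, and (8) gives (6). ∎

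### D. Proof of Theorem 2

We need two lemmas. The first bounds the one-sided errors of the estimator.

*Lemma 2:* Let $\Lambda:=8\log_2(2X)\log(8Xm)$. Fix an arm $a$, an interval $I$ of contexts and $v\in\mathcal V$. If $\mu(\cdot,a)\ge v$ on $I$, then
$$\mathbb E\sum_{t=1}^T\mathbf 1\{a_t=a,\ x_t\in I\}\,(v-\hat\mu_t(a))_+^2\le\Lambda.$$
If $\mu(\cdot,a)\le v$ on $I$, the same bound holds with $(\hat\mu_t(a)-v)_+^2$.

For the second lemma, fix one of the $s$ segments, say $S$, and a level $v\in\mathcal V$. By (5), each set $\{x\in S:\mu(x,a)\ge v\}$ is the union of a prefix and a suffix of $S$. Select a longest such prefix over all arms, and a longest such suffix. This gives at most two triples $(c,I,v)$, called *witnesses*. Each satisfies $\mu(\cdot,c)\ge v$ on $I$, and their intervals cover $\{x\in S:M(x)\ge v\}$.

A *scale* is a number $2^j\epsilon\le1$ with integer $j\ge0$. For a scale $h$, let $w_h(x)$ be a fixed witness that covers $x$, belongs to the segment of $x$, and has level $h\lfloor M(x)/h\rfloor$. For a scale $g$ and an integer $k\ge1$, put
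$$Z_{k,g}:=\big\{x:\ \mu(x,a)\ge M(x)-5g\ \text{ for more than } k/2 \text{ arms } a\big\}.$$
All these objects are deterministic.

*Lemma 3:* For scales $h\le g$, the map $w_h$ takes at most $16(s+2N/k)\,g/h$ values on $Z_{k,g}$.

Let $\mathbb E_t$ denote expectation given the past and $x_t$. We split the regret of round $t$ as
$$\underbrace{M(x_t)-\hat M_t}_{=:e_t}\ +\ \big(\hat M_t-\hat\mu_t(a_t)\big)\ +\ \big(\hat\mu_t(a_t)-\mu(x_t,a_t)\big).\tag{9}$$

*1) Exploration.* By (2), the second term has conditional expectation at most $\sum_a\epsilon/(Hk_t(a))=\epsilon$.

*2) Overestimation.* On each run of an arm $a$, there is $v\in\mathcal V$ with $v-\epsilon\le\mu(\cdot,a)\le v$. Let $o_t:=(\hat\mu_t(a_t)-\mu(x_t,a_t)-\epsilon)_+$. Summing Lemma 2 over all runs gives
$$\mathbb E\sum_{t=1}^T o_t^2\le N\Lambda.\tag{10}$$
The third term of (9) is at most $\epsilon+o_t\le2\epsilon+o_t^2/(4\epsilon)$. Its expected total is at most $2\epsilon T+N\Lambda/(4\epsilon)$.

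*3) Underestimation of the best reward.* Rounds with $e_t<2\epsilon$ contribute at most $2\epsilon T$ to $\sum_te_t$. In any other round, let $h$ be the scale with $2h\le e_t<4h$, and write $w_h(x_t)=(c,I,v)$. Then
$$v>M(x_t)-h\ge\hat M_t+h.$$
Define a scale $g$ and a power of two $k$ by
$$g\le v-\hat\mu_t(c)<2g,\qquad k\le k_t(c)<2k.$$
Since $v-\hat\mu_t(c)>h$, we have $g\ge h$.

Every arm $a$ with $k_t(a)\le k_t(c)$ has $\hat\mu_t(a)>v-2g$. Consequently,
$$\hat\mu_t(a)>M(x_t)-3g,\qquad \hat M_t-\hat\mu_t(a)+\epsilon<2g,\qquad q_t(a)\ge\frac{\epsilon}{4Hkg}.\tag{11}$$

Call the round *type I* if at least $k/2$ of the $k$ top-ranked arms satisfy $\hat\mu_t(a)\ge\mu(x_t,a)+2g$. Call it *type II* otherwise. The type and the triple $(h,g,k)$ are determined before $a_t$ is drawn.

In a type I round, playing one of the overestimated arms gives $o_t\ge g$. By (11) and $g\ge h>e_t/4$,
$$\mathbb E_t[o_t^2]\ge\frac k2\cdot\frac{\epsilon}{4Hkg}\cdot g^2\ge\frac{\epsilon\,e_t}{32H}.$$
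By (10), the expected sum of $e_t$ over type I rounds is at most $32HN\Lambda/\epsilon$.

In a type II round, more than $k/2$ arms satisfy $\mu(x_t,a)>\hat\mu_t(a)-2g>M(x_t)-5g$. Hence $x_t\in Z_{k,g}$. Applying (11) to $c$ also gives
$$\mathbb E_t\big[\mathbf 1\{a_t=c\}(v-\hat\mu_t(c))_+^2\big]\ge\frac{\epsilon g}{4Hk}.$$
Fix $(h,g,k)$. By Lemma 2, each witness is used in at most $4Hk\Lambda/(\epsilon g)$ such rounds in expectation. By Lemma 3 and $e_t<4h$, the expected sum of $e_t$ over these rounds is at most
$$4h\cdot\frac{16(s+2N/k)g}{h}\cdot\frac{4Hk\Lambda}{\epsilon g}=\frac{256H\Lambda(sk+2N)}{\epsilon}.$$
There are at most $\log_2^2(2m)\log_2(2A)$ triples $(h,g,k)$, and $k\le A$.

Adding all contributions, we obtain
$$\mathbb E[R(T)]\le5\epsilon T+\frac{\Lambda(N+sA)}{\epsilon}\Big(\frac14+32H+512H\log_2^2(2m)\log_2(2A)\Big).$$
Since $H\le1+\log A$, the theorem follows. ∎

### E. Proof of the Upper Bound in Theorem 1

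It remains to number the contexts suitably.

*Lemma 4:* A numbering of $\mathcal X$ can be computed from $G_{\mathcal X}$ in polynomial time with the following property. For every $\mu\in\mathcal M_{\rm c}$ and every $m$, there are $N\le15A\nu(m)$ runs, and there is a partition into $s\le12\nu(m)+2\min\{X,A\}$ segments.

Let $B:=\log^3(XAT)>1$ and $\rho:=B\max\{\Phi,\Psi\}\ge1$. If $\rho>T/2$, then every learner has regret at most $2\rho$.

Otherwise, run RIGS with the numbering of Lemma 4 and $m:=\lfloor T/(2\rho)\rfloor$. Then $1\le m\le T$ and $2\rho\le T/m\le4\rho$. Since $T/m>\Phi$, the definition of $\Phi$ forces $A\nu(m)T\le\Phi^2$. Since $\Psi<T$, we have $A\min\{X,A\}T=\Psi^2$. Therefore
$$N+sA\le\frac{27\Phi^2+2\Psi^2}{T}\le\frac{29\rho^2}{B^2T}.$$
Theorem 2 now bounds the expected regret by $(20+15C')\rho$. ∎

### F. Proof of Corollary 1

By (5), each column splits into at most two monotone parts on each segment. A monotone part with variation $u$ meets at most $mu+2$ runs. Hence $N\le mV+4sA$. Apply Theorem 2 with
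$$m=\Big\lfloor\min\big\{\sqrt{T/(sA)},\,(T/V)^{1/3}\big\}\Big\rfloor.$$
If this number is zero, the claimed bound is at least $T$ and holds trivially.

If every mean rises and then falls, cut the time axis after one maximizer of each arm. This allows $s=A+1$ and $V=2A$. For the lower bound, use the first two constructions of Section VI-C on a line with $X=T$, and present the contexts in nondecreasing order. Each sequence $t\mapsto\mu(x_t,a)$ then rises and falls, and the first row of Table II gives the rate. ∎

## VII. Conclusion

For every connected context graph, we determined the worst-case value of unimodality in the contexts up to logarithmic factors. It is governed by the step number of the graph and by the cost of locating one peak per arm. Unimodality in the arms gives no further polynomial gain if ties are allowed. Under strict unimodality, the same is true in each of the three cases listed after Theorem 1.

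Our bounds do not determine $R_{\rm s}$ when both graphs have few spanning-tree leaves and $T<A^4$. In addition, RIGS is tuned from $T$ and $\nu$, and we make no claim that $\nu$ can be computed efficiently or that RIGS has logarithmic regret on a fixed instance.

## Appendix

### A. Proof of Lemma 1

Fix $y\in Y$, and let $T_y$ be its number of arrivals. Then $T_y\delta^2\le(k+1)/144\le k/96$.

Condition on all other rows. Let $\mathbb P_c$ be the law of the interaction when $c_y=c$, and let $\mathbb P_0$ be its law when row $y$ is constant and equal to $\beta_y$. Let $n_c$ count the plays of $c$ in context $y$. The Bernoulli divergence satisfies
$$\mathrm{kl}(\beta_y,\beta_y+\delta)\le\frac{\delta^2}{(\beta_y+\delta)(1-\beta_y-\delta)}\le6\delta^2.$$
The chain rule gives $\mathrm{KL}(\mathbb P_0\|\mathbb P_c)\le6\delta^2\,\mathbb E_0[n_c]$. By Pinsker's inequality,
$$\mathbb E_c[n_c]\le\mathbb E_0[n_c]+T_y\sqrt{3\delta^2\,\mathbb E_0[n_c]}.$$
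Average over the at least $k$ possible values of $c$. Since $\sum_c\mathbb E_0[n_c]\le T_y$, Jensen's inequality bounds the average by
$$\frac{T_y}k+T_y\sqrt{\frac{3\delta^2T_y}k}\le T_y\Big(\frac12+\frac1{\sqrt{32}}\Big)\le\frac34T_y.$$
The expected regret in context $y$ is thus at least $\delta T_y/4$. Summing over $y$ proves the lemma. ∎

### B. Proof of Lemma 2

By (1), the update (3) preserves the sum of the weights of each arm. Every factor in (3) is at least $1/2$, so the weights stay positive. Each weight is therefore at most $2|\mathcal D|(m+1)\le8Xm$ at all times.

First let $I\in\mathcal D$, and suppose that $\mu(\cdot,a)\ge v$ on $I$. In a round with $a_t=a$ and $x_t\in I$, put $z=\hat\mu_t(a)$ and $\phi=\frac12(v-z)_+$. We use $\log(1+u)\ge u-u^2$ for $|u|\le\frac12$. Given the past, $x_t$ and $a_t$, the expected increase of $\log W^+_{a,I,v}$ is at least
$$\phi\,(\mu(x_t,a)-z)-\phi^2\ge\phi^2=\tfrac14(v-z)_+^2.$$
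This weight starts at one and does not change in other rounds. The expectation in the lemma is therefore at most $4\log(8Xm)$.

If $\mu(\cdot,a)\le v$ on $I$, the same argument applies to $W^-_{a,I,v}$ with $\phi=\frac12(z-v)_+$. Finally, every interval is a disjoint union of at most $2\log_2(2X)$ members of $\mathcal D$. ∎

### C. Proof of Lemma 3

Call $(x,a)$ a *break* if $x$ and $x+1$ lie in different runs of $a$. There are fewer than $N$ breaks.

Scan $x=1,2,\dots,X-1$, counting breaks. As soon as the count exceeds $k/2$, cut between $x$ and $x+1$ and reset the count. This makes at most $2N/k$ cuts. Cut also between segments. We obtain at most $s+2N/k$ intervals. Each lies in one segment and has at most $k/2$ internal breaks.

Let $x,x'\in Z_{k,g}$ lie in the same interval. More than $k/2$ arms satisfy $\mu(x,a)\ge M(x)-5g$, so one of them has no internal break. For this arm,
$$M(x')\ge\mu(x',a)\ge\mu(x,a)-\epsilon\ge M(x)-6g.$$
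By symmetry, $|M(x)-M(x')|\le6g$. On the part of $Z_{k,g}$ in this interval, $\lfloor M/h\rfloor$ thus takes at most $6g/h+2\le8g/h$ values. Each value accounts for at most two witnesses. ∎

### D. Proof of Lemma 4

The case $X=2$ is immediate, so let $X\ge3$.

*The numbering.* Start from any spanning tree of $G_{\mathcal X}$. While some exchange of one edge for another gives a spanning tree with more leaves, make that exchange. After at most $X$ exchanges we reach a tree $\tau$ with $b\le\nu(1)\le\nu(m)$ leaves.

Call a vertex *special* if its degree in $\tau$ is not two. There are fewer than $2b$ special vertices, and they divide $\tau$ into fewer than $2b$ paths. Call a vertex *deep* if its distance in $\tau$ from every special vertex is at least three. At most $10b$ vertices are not deep. The deep vertices form at most $2b$ paths, which we call *chains*.

Every deep vertex $u_0$ has degree two in $G_{\mathcal X}$. Suppose otherwise. Then there is a non-tree edge $u_0u_j$, where $u_0,u_1,\dots,u_j$ is a path in $\tau$ and $j\ge2$. Both $u_1$ and $u_2$ have degree two in $\tau$.

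- If $j=2$, replacing $u_0u_1$ by $u_0u_2$ creates one leaf and destroys none.
- If $j\ge3$, replacing $u_1u_2$ by $u_0u_j$ creates two leaves and destroys at most one.

Both cases contradict the choice of $\tau$.

List the chains one after another, each in path order, and then list the remaining vertices. Regard each chain and each remaining vertex as a *group*. There are at most $12b$ groups.

*Segments.* For each arm $a$, let $\tau_a$ be a rooted tree that certifies the weak unimodality of column $a$. Cut the list between groups and on both sides of each of the $A$ roots. The number of resulting intervals is at most
$$\min\{X,12b+2A\}\le12\nu(m)+2\min\{X,A\}.$$
Let $x<y<z$ lie in one interval. This interval is part of a chain and contains no root. Its vertices have degree two in $G_{\mathcal X}$, so the path in $\tau_a$ from $y$ to the root passes through $x$ or $z$. This proves (5).

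*Runs.* Fix an arm $a$. Fewer than $12b$ of its breaks lie between groups, and the others lie on chain edges. The tree $\tau_a$ omits at most one edge of each chain, since omitting two would disconnect the vertices between them. Omitted edges therefore account for at most $2b$ breaks.

Each remaining break lies on an edge of $\tau_a$. Mark the child endpoint of that edge. Along a path to the root, $\lfloor m\mu(\cdot,a)\rfloor\in\{0,\dots,m\}$ never decreases, and it increases on leaving a marked vertex. Each such path thus contains at most $m$ marked vertices. By Definition 2, at most $\nu(m)$ vertices are marked. Hence arm $a$ has at most $14b+\nu(m)\le15\nu(m)$ runs. ∎

## References

[1] M. A. Qureshi and C. Tekin, "Fast learning for dynamic resource allocation in AI-enabled radio networks," *IEEE Trans. Cogn. Commun. Netw.*, vol. 6, no. 1, 2020.

[2] R. Combes, A. Proutiere, D. Yun, J. Ok, and Y. Yi, "Optimal rate sampling in 802.11 systems," in *Proc. IEEE Conf. Comput. Commun.*, 2014.

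[3] R. Combes and A. Proutiere, "Unimodal bandits: Regret lower bounds and optimal algorithms," in *Proc. Int. Conf. Mach. Learn.*, 2014.

[4] J. Y. Yu and S. Mannor, "Unimodal bandits," in *Proc. Int. Conf. Mach. Learn.*, 2011.

[5] R. Poiani, M. Jourdan, E. Kaufmann, and R. Degenne, "Best-arm identification in unimodal bandits," *arXiv:2411.01898*, 2024.

[6] S. Chatterjee and S. Sen, "Regret minimization in isotonic, heavy-tailed contextual bandits via adaptive confidence bands," *arXiv:2110.10245*, 2021.

[7] J. Fakcharoenphol and C. Prompak, "Stochastic contextual bandits with graph-based contexts," *arXiv:2305.01470*, 2023.

[8] M. Herbster, G. Lever, and M. Pontil, "Online prediction on large diameter graphs," in *Proc. Adv. Neural Inf. Process. Syst.*, 2008.

[9] P. Auer, N. Cesa-Bianchi, Y. Freund, and R. E. Schapire, "The nonstochastic multiarmed bandit problem," *SIAM J. Comput.*, vol. 32, no. 1, pp. 48–77, 2002.

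[10] O. Besbes, Y. Gur, and A. Zeevi, "Stochastic multi-armed-bandit problem with non-stationary rewards," in *Proc. Adv. Neural Inf. Process. Syst.*, 2014.

[11] J. Suk and S. Kpotufe, "Tracking most significant arm switches in bandits," in *Proc. Conf. Learn. Theory*, 2022.

[12] J. Seznec, P. Ménard, A. Lazaric, and M. Valko, "A single algorithm for both restless and rested rotting bandits," in *Proc. Int. Conf. Artif. Intell. Stat.*, 2020.

[13] A. M. Metelli, F. Trovò, M. Pirola, and M. Restelli, "Stochastic rising bandits," in *Proc. Int. Conf. Mach. Learn.*, 2022.

[14] A. G. Manegueu, A. Carpentier, and Y. Yu, "Generalized non-stationary bandits," *arXiv:2102.00725*, 2021.

[15] N. Abe and P. M. Long, "Associative reinforcement learning using linear probabilistic concepts," in *Proc. Int. Conf. Mach. Learn.*, 1999.

[16] D. J. Foster and A. Rakhlin, "Beyond UCB: Optimal and efficient contextual bandits with regression oracles," in *Proc. Int. Conf. Mach. Learn.*, 2020.

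[17] Y. Abbasi-Yadkori, P. Bartlett, V. Gabillon, A. Malek, and M. Valko, "Best of both worlds: Stochastic & adversarial best-arm identification," in *Proc. Conf. Learn. Theory*, 2018.

[18] V. Vovk, A. Takemura, and G. Shafer, "Defensive forecasting," in *Proc. Int. Workshop Artif. Intell. Stat.*, 2005.

[19] Y. Freund, R. E. Schapire, Y. Singer, and M. K. Warmuth, "Using and combining predictors that specialize," in *Proc. ACM Symp. Theory Comput.*, 1997.

[20] D. J. Kleitman and D. B. West, "Spanning trees with many leaves," *SIAM J. Discrete Math.*, vol. 4, no. 1, pp. 99–106, 1991.

[21] V. Estivill-Castro, M. R. Fellows, M. A. Langston, and F. A. Rosamond, "FPT is P-time extremal structure I," in *Proc. Algorithms and Complexity in Durham*, 2005.

[22] M. Hashemi, A. Sabharwal, C. E. Koksal, and N. B. Shroff, "Efficient beam alignment in millimeter wave systems using contextual bandits," in *Proc. IEEE Conf. Comput. Commun.*, 2018.
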